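# Inductive Embeddings Attain the Transductive Optimum on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive encoder such as GraphSAGE computes each embedding from a bounded neighborhood, using parameters fixed before the graph is seen. A transductive method optimizes all embeddings jointly on the given graph. We prove that on sparse stochastic block models the two achieve the same optimal unsupervised loss. For every ε > 0, one GraphSAGE network, of size independent of the graph, comes within ε of the best unit-norm embedding of any dimension, with high probability. We assume uniform negative sampling, a linear last layer, and quantized node features that contain independent noise and have linearly independent class distributions. The signal in the features may be arbitrarily weak. As a special case, local algorithms attain the asymptotic value of the minimum-bisection semidefinite program on Erdős–Rényi graphs of every constant average degree. The theorem shows that the network exists. It does not bound its size or give a training algorithm.

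## 1 Introduction

Transductive embedding methods such as DeepWalk [2] store one vector per node and fit these vectors to the whole graph. Hamilton, Ying and Leskovec [1] replace this table by GraphSAGE, a learned function of each node's neighborhood, and train it with the same kind of random-walk loss. The function can then be applied to graphs it has never seen.

This raises the question of what the replacement costs. The analysis in [1] shows that GraphSAGE can represent a local statistic, the clustering coefficient, with parameters chosen for a given graph. Minimizing the embedding loss is a global problem, because the loss couples all pairs of nodes. A transductive method can exploit structure at every scale. A network of fixed depth on a sparse random graph almost always sees only a tree.

**Present work.** We show that the cost is asymptotically zero on block models of constant average degree, under the assumptions of Section 3 (Theorem 1). The degrees need not be large or equal, and no detectability threshold is involved. The proof shows that the relevant statistics of a nearly optimal embedding split into two parts. One is a function of each node's labeled neighborhood. The other can be produced by locally averaging independent noise.

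There are three consequences. Nearly optimal networks reproduce the transductive Gram matrix in mean square (Corollary 2). With two symmetric communities below the Kesten–Stigum threshold, their embeddings are nearly uncorrelated with the labels, even when the features reveal the labels exactly (Corollary 3). Finally, local algorithms are asymptotically optimal for the semidefinite program (SDP) studied by Fan and Montanari [3] (Corollary 4).

## 2 Related work

**Local algorithms for semidefinite programs.** The closest work is that of Fan and Montanari [3], who ask how well local algorithms solve the minimum-bisection SDP on $G(n,d/n)$. For $d>1$ they prove a ratio of at least $2d^2/(2d^2+d-1)\ge 8/9$, and they give a refined algorithm that is numerically close to optimal. They also study planted partitions with side information. Montanari and Sen [4] determine the SDP value to leading order as $d\to\infty$. Exact values are known for models based on random lifts, through sharp eigenvalue theorems [5, 6]. We obtain ratio one at every fixed $d$, allow nonlinear losses, and use no eigenvalue theorem.

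**Theory of node embeddings.** Davison and Austern [7] study limits of transductive embeddings in graphon models with growing degrees. Chen, Wang and He [8] give a community detection guarantee for link-prediction pretraining. Random features are known to increase the expressive power of message passing [1, 9, 10], and our Lemma 7 is a statement of this kind. Such statements do not compare local functions with a global optimum.

**Proof techniques.** We use several known ideas: stability from strongly convex regularization [11], the Fourier spectral sample [12], the dominance of trees in symmetric low-degree polynomials [13], averaging along rays as in property A for trees [14], decorrelation by random observations [15], and linear factors of independent noise [16].

## 3 Setting

### 3.1 Graphs and features

Fix a distribution $\pi$ with full support on $\{1,\dots,q\}$ and a symmetric $q\times q$ matrix $P$ with positive entries. Each of $n$ nodes has an independent label $\sigma_v\sim\pi$. Given the labels, each pair $uv$ is an edge of $G$ independently with probability $p_{uv}=P_{\sigma_u\sigma_v}/n$.

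Node $v$ has feature $x_v=(y_v,\omega_v)$. Here $y_v$ has law $\nu_{\sigma_v}$ on a Euclidean space, and $\omega_v$ is uniform on $[0,1]$. Given the labels, these variables are independent of each other and of $G$.

We call the features *informative* if the measures $\nu_1,\dots,\nu_q$ are linearly independent. For $q=1$ this always holds, and for $q=2$ it means $\nu_1\ne\nu_2$. Unit-variance Gaussians with distinct means qualify, however close the means are.

### 3.2 The unsupervised loss

For unit vectors $z_v$ with Gram matrix $X_{uv}=\langle z_u,z_v\rangle$, define

$$
\mathcal L_G(X)=\frac1n\sum_{u,v}W_G(u,v)\,\varphi(X_{uv})+\frac1{n^2}\sum_{u,v}\psi(X_{uv}),
$$

where $\varphi$ and $\psi$ are convex and Lipschitz on $[-1,1]$. We allow two choices of weights.

- **Walk weights.** $W_G(u,\cdot)$ is the law of a random walk from $u$ at a uniform time in $\{1,\dots,J\}$, for fixed $J$. It is zero if $u$ is isolated.
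- **Edge weights.** $W_G$ is the adjacency matrix $A$, and $J=1$.

The *GraphSAGE loss*, with $Q\ge1$ uniform negative samples, has walk weights, $\varphi(t)=\log(1+e^{-t})$ and $\psi(t)=Q\log(1+e^t)$.

The transductive optimum is

$$
\mathrm{OPT}(G)=\min\{\mathcal L_G(X):X\succeq0,\ X_{vv}=1\text{ for all }v\}.
$$

### 3.3 Embedding generation

A *network* is Algorithm 1 of [1] with the max-pooling aggregator and a fixed number of neighbors sampled uniformly with replacement. Its input at $v$ is the one-hot code of $x_v$ under a finite partition of the feature space. Hidden layers use ReLU, the last layer is linear, and every layer is normalized to unit length. An empty maximum is zero, and a zero vector is normalized to a fixed unit vector.

## 4 Theoretical analysis

**Theorem 1.** *Fix a block model with informative features and a loss as in Section 3. Then $\mathrm{OPT}(G)$ converges in probability to a constant $\mathcal L^*$. For every $\varepsilon>0$ there is a network, independent of $n$, whose output Gram matrix $X$ satisfies*

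$$
\Pr\big[\mathcal L_G(X)\le \mathrm{OPT}(G)+\varepsilon\big]\to1\qquad(n\to\infty).
$$

The network's depth, width, output dimension, sample size and input partition depend only on the model, the loss and $\varepsilon$.

For the GraphSAGE loss, matching the optimal value also determines the geometry.

**Corollary 2.** *In the setting of Theorem 1, the GraphSAGE loss has a unique minimizer $X^*(G)$. Any network whose limiting loss is within $\varepsilon$ of the infimum over networks satisfies*

$$
n^{-2}\|X-X^*(G)\|_F^2\le 12\varepsilon/Q+o_P(1).
$$

The matrix $X^*(G)$ does not depend on the features. This limits what unsupervised training can retain from them. In the *symmetric model*, labels are uniform in $\{\pm1\}$, and $P$ equals $a$ on the diagonal and $b$ off it.

**Corollary 3.** *In the symmetric model with $a+b>2$ and $(a-b)^2\le2(a+b)$, every network as in Corollary 2 satisfies*

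$$
\Big|\frac1n\sum_v\sigma_vz_v\Big|\le(12\varepsilon/Q)^{1/4}+o_P(1).
$$

*This holds even if $y_v=\sigma_v$.*

The left side is the largest correlation with the labels attained by a linear readout of norm one.

**Corollary 4.** *For every fixed $d>0$ and $G\sim G(n,d/n)$, the value*

$$
\frac1n\max\Big\{\big\langle A-\tfrac dn\mathbf 1\mathbf 1^\top,X\big\rangle:X\succeq0,\ X_{vv}=1\Big\}
$$

*converges in probability. For every $\varepsilon>0$, a randomized local algorithm of constant radius and constant output dimension comes within $\varepsilon$ of it with high probability.*

The assumption on the features cannot simply be dropped. The next statement also shows that optimal embeddings do encode sufficiently strong communities.

**Proposition 5.** *Take the GraphSAGE loss with $J=1$ and the symmetric model with $a=d(1+\theta)$ and $b=d(1-\theta)$, where $0<\theta<1$. There is $c>0$ such that, for all sufficiently large fixed $d$, with high probability every embedding of loss at most $\mathrm{OPT}(G)+c$ has $|n^{-1}\sum_v\sigma_vz_v|^2\ge c$. If $\nu_+=\nu_-$, every fixed network has loss above $\mathrm{OPT}(G)+c$ with high probability.*

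The proof of Theorem 1 starts by adding a vanishing entropy penalty to the loss. The resulting embedding is close to a polynomial in the edge indicators, of degree only slightly above $\log n$. Each monomial is a small graph. If its component at a node is a shallow tree, the monomial contributes a local function of that node. Otherwise the component supplies a direction on which nearby nodes agree, and averaging along that direction gives correlations of finite range. Both parts may depend on the hidden labels. We remove this dependence by conditioning on the features and simulating the remaining posterior covariance with noise. Full proofs are in the appendices.

## 5 Conclusion

On sparse block models with informative features and independent node noise, fixed GraphSAGE networks approach the global optimum of their unsupervised objective. Our argument uses compactness, so it gives no rate for the depth or width. It also leaves open whether gradient descent finds such networks, and whether a gap remains when both methods are restricted to the same fixed output dimension.

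## References

[1] W. L. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NIPS, 2017.

[2] B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk: Online learning of social representations. KDD, 2014.

[3] Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? STOC, 2017.

[4] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. STOC, 2016.

[5] S. Mohanty, R. O'Donnell, P. Paredes. The SDP value for random two-eigenvalue CSPs. STACS, 2020.

[6] A. Musipatla, R. O'Donnell, T. Schramm, X. Wu. The SDP value of random 2CSPs. ICALP, 2022.

[7] A. Davison, M. Austern. Asymptotics of network embeddings learned via subsampling. JMLR, 2023.

[8] Y. Chen, Z. Wang, Y. He. From link prediction to linear community detection: A finite-sample guarantee for graph pretraining. arXiv:2611.15778, 2026.

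[9] R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.

[10] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[11] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[12] C. Garban, G. Pete, O. Schramm. The Fourier spectrum of critical percolation. Acta Math., 2010.

[13] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. Preprint, 2022.

[14] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. Invent. Math., 2000.

[15] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[16] Á. Backhausz, B. Virág. Spectral measures of factor of i.i.d. processes on vertex-transitive graphs. Ann. Inst. H. Poincaré Probab. Stat., 2017.

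[17] D. Aldous, R. Lyons. Processes on unimodular random networks. Electron. J. Probab., 2007.

[18] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.

[19] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields, 2015.

[20] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Relat. Fields, 2016.

# Appendices

## A The limiting tree

Let $B_L(u)$ consist of $u$ and all edges meeting a node at distance less than $L$ from $u$. Let $(T,o)$ be the Galton–Watson tree whose root label has law $\pi$, and in which a node of label $s$ has $\mathrm{Poisson}(\pi_tP_{st})$ children of label $t$. Its nodes receive features as in Section 3.

Node functions and kernels on $T$ are always measurable, invariant under isomorphism, and independent of the choice of root. We use two standard facts [17, 18].

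- **Local convergence.** For each $L$, the empirical law of the labeled balls $B_L(u)$ in $G$ converges in probability to the law of $B_L(o)$. This also holds for deterministic labels whose proportions tend to $\pi$.
- **Mass transport.** Every nonnegative kernel $h$ satisfies $\mathbb E\sum_vh(o,v)=\mathbb E\sum_vh(v,o)$.

Mass transport implies that convergence in probability at $o$ extends to all nodes within a fixed distance of $o$. It also implies that conditional expectations given the tree and some of its node marks do not depend on the root.

For a kernel $H$ with values in $[-1,1]$ and a node function $m$ with values in the unit ball of a Hilbert space, put

$$
\Lambda(H,m)=\mathbb E\sum_vW_T(o,v)\,\varphi(H(o,v))+\mathbb E\,\psi(\langle m_o,m_{o'}\rangle),
$$

where $o'$ is the root of an independent copy of $T$.

A *local rule* computes a finite-dimensional unit vector $h_v$ from a ball of fixed radius around $v$ and its features. By local convergence, its loss on $G$ tends in probability to $\Lambda(\langle h_\cdot,h_\cdot\rangle,h)$. The same holds for networks, with the sampling treated as additional independent node marks. Define $\mathcal L^*$ to be the infimum of these limits over networks.

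## B Proof of Theorem 1

The proof uses seven lemmas.

- Lemmas 1 and 2 construct a nearly optimal embedding with sparse Fourier support.
- Lemma 3 describes the effect of conditioning on a ball.
- Lemma 4 splits the embedding's statistics into a node function and a kernel of finite range.
- Lemma 5 controls the effect of hiding the labels.
- Lemmas 6 and 7 turn the resulting kernels into a network.

In Lemmas 1–4 we fix deterministic labels whose proportions tend to $\pi$. Constants $C$ never depend on $n$. A *field* is a family $f=(f_u(G))_{u\le n}$ of vector-valued functions of $G$, with norm $\|f\|^2=n^{-1}\sum_u\mathbb E|f_u|^2$. Set

$$
\lambda=\sqrt{\log\log n},\qquad \eta=\frac1{\sqrt\lambda\,\log n},\qquad D=\lambda\log n .
$$

**Lemma 1.** *There are unit vectors $z_u(G)\in\mathbb R^n$, equivariant under simultaneous permutation of nodes and coordinates, whose Gram matrix $X$ has loss at most $\mathrm{OPT}(G)+\lambda^{-1/2}$. For any graphs $G$ and $G'$,*

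$$
\frac1n\sum_u|z_u(G)-z_u(G')|^2\le\frac2\eta\sup_Y|\mathcal L_G(Y)-\mathcal L_{G'}(Y)|. \tag{1}
$$

*Proof.* Write $\rho=X/n$, and minimize $F_G(X)=\mathcal L_G(X)+\eta\operatorname{tr}(\rho\log\rho)$ over feasible $X$. The penalty lies in $[-\eta\log n,0]$, which gives the loss bound. The minimizer is unique by strict convexity. It is positive definite, because at a singular matrix the penalty has derivative $-\infty$ toward the identity. Let $z_u$ be row $u$ of $X^{1/2}$. Uniqueness gives equivariance.

Let $X'=n\rho'$ be the minimizer for $G'$. First-order optimality of $X$ and convexity of $\mathcal L_G$ give

$$
\eta\operatorname{tr}\rho'(\log\rho'-\log\rho)\le F_G(X')-F_G(X)\le2\sup|\mathcal L_G-\mathcal L_{G'}|.
$$

Expand the trace in eigenbases of $\rho$ and $\rho'$, and use $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. This bounds the trace below by $\|\sqrt{\rho'}-\sqrt\rho\|_F^2$, which is the left side of (1). ∎

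A change of edges affects $W_G(u,\cdot)$ only for $u$ within distance $J$ of the change. Suppose we overwrite pairs meeting a bounded set of nodes, inserting boundedly many edges. The expected right side of (1) is then $O(1/(\eta n))$.

For a set $\alpha$ of node pairs, let $\chi_\alpha=\prod_{e\in\alpha}(A_e-p_e)/\sqrt{p_e(1-p_e)}$. These functions form an orthonormal basis. Write

$$
z_u(G)=\sum_{\alpha,i}\hat z(u,\alpha,i)\,\chi_\alpha(G)\,\mathbf e_i .
$$

We call $(u,\alpha,i)$ a *state* and give it mass $\hat z(u,\alpha,i)^2/n$. The masses sum to one. Let $\Gamma$ be the component of $u$ in the graph $\alpha$, possibly the single node $u$.

**Lemma 2.** *There are constants $c_1,C_1>0$ such that states of total mass $1-o(1)$ are* good*, meaning that:*

1. $|\alpha|\le D$;
2. *$\Gamma$ contains at most $2^{C_1\lambda}=o(\log n)$ cycles;*
3. *every connected subgraph of $\alpha$ that contains $u$ and has at most $c_1\log n$ edges is a tree.*

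*Proof.* Let $\Delta_e$ be the difference between including and excluding $e$. By Parseval's identity and (1), the mean of $|\alpha|$ is

$$
\sum_ep_e(1-p_e)\|\Delta_ez\|^2=O(1/\eta)=o(D).
$$

Markov's inequality gives the first property.

Each $u$ carries mass $1/n$. Given $u$, for any set $t$ of pairs,

$$
\Pr[t\subseteq\alpha]=\prod_{e\in t}p_e(1-p_e)\cdot\mathbb E\Big|\Big(\prod_{e\in t}\Delta_e\Big)z_u\Big|^2\le(C/n)^{|t|},
$$

because $|z_u|=1$. At most $n^{s-1}e^ss^{2x}$ connected graphs contain $u$ and have $s$ nodes and $s-1+x$ edges. So $\alpha$ contains such a graph with probability at most $C^s(Cs^2/n)^x$.

Sum over $s\le D+1$, taking $x$ to be a large constant multiple of $\lambda$. This shows that $\Gamma$ has cycle rank at most $C_1\lambda$ outside mass $o(1)$, which gives the second property. Taking $x=1$ and $s\le c_1\log n$, with $c_1$ small, gives the third. ∎

A *window* $\tau$ of radius $L\ge1$ is a possible value of the labeled ball $B_L(o)$. Its *interior* is the set of nodes of depth less than $L$. A *placement* $\iota$ is a label-preserving injection of its nodes into $\{1,\dots,n\}$.

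Let $E_\iota$ be the event that the edges of $G$ meeting the placed interior are exactly those of $\iota\tau$. Let $G^\iota$ be $G$ with these pairs overwritten so that $E_\iota$ holds. For an interior node $a$ of $\tau$, define

$$
(R_af)(\iota)=f_{\iota a}(G^\iota),
$$

with the $L^2$ norm over $G$ and a uniform placement.

If $\tau$ has $e$ edges, there are $\Theta(n^{e+1})$ placements, and the events $E_\iota$ have a common probability $\Theta(n^{-e})$. Given $G$ and $u$, only boundedly many placements satisfy both $E_\iota$ and $\iota a=u$. Hence $\|R_a\|\le C$, where constants may now depend on $\tau$.

The Fourier coordinates of $R_af$ are indexed by *outputs* $(\iota,\beta,i)$, where the pairs in $\beta$ avoid the placed interior. A state $(u,\alpha,i)$ contributes to this output when

$$
u=\iota a,\qquad \alpha=\beta\cup\iota\tau_1\cup\gamma .
$$

Here $\tau_1$ is a set of edges of $\tau$, and $\gamma$ consists of pairs that meet the placed interior but are not edges of $\iota\tau$. Call this matrix entry of $R_a$ *generic* if both of the following hold.

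- **(i)** $\tau_1$ is a subtree containing $a$, possibly $a$ alone. No other node of $\iota\tau$ equals $i$ or meets $\alpha$.
- **(ii)** Every pair in $\gamma$ joins $\iota\tau_1$ to a node outside $\iota\tau$ that differs from $i$ and meets no other pair of $\alpha$.

**Lemma 3.** *On fields supported on $|\alpha|\le D$, the nongeneric entries of $R_a$ form an operator of norm $o(1)$. The same holds for fields with Hilbert-valued coefficients.*

*Proof.* Fix $\tau_1$, with $e_1$ edges, and fix $k=|\gamma|$. In orthonormal bases, each corresponding entry has magnitude at most

$$
C^{k+1}n^{-(e-e_1+k)/2}.
$$

Given a state, the output is determined by $\iota$. Each node meeting $\tau_1$ has at most $2D$ possible images. The spanning forest of $\tau$ with edge set $\tau_1$ has $e-e_1$ components besides that of $a$. So a state contributes to at most $CD^en^{e-e_1}$ outputs. If (i) fails, one of these components is not a single node, or is mapped to $i$ or to a node of $\alpha$. The count is then at most $CD^en^{e-e_1-1}$.

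Given an output, the state is determined by $\gamma$, for which there are at most $(Cn)^k/k!$ choices. If (i) holds and (ii) fails, some pair of $\gamma$ has its second endpoint among $O(D)$ nodes determined by the output and the other pairs. As $k\le D$, this multiplies the bound by $O(D^2/n)$.

The norm of a matrix is at most its largest entry in absolute value, times the geometric mean of its largest row and column support sizes. For either kind of failure, this gives at most $C^{k+1}D^{C}/\sqrt{k!\,n}$. Summing over $k$ and $\tau_1$ gives $o(1)$. Tensoring with an identity does not change the norm. ∎

**Lemma 4.** *Every subsequence has a further subsequence for which the following objects exist on the labeled tree:*

- *a kernel $\bar X$ with values in $[-1,1]$ and unit diagonal;*
- *a Hilbert-valued node function $m$ with $|m_v|\le1$;*
- *for each $\ell\ge1$, a positive semidefinite kernel $N_\ell$, bounded by one and zero beyond distance $2\ell$.*

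*They satisfy $\liminf\mathbb E\,\mathrm{OPT}(G)\ge\Lambda(\bar X,m)$ and, for $u,v$ within distance $J$,*

$$
|\bar X(u,v)-\langle m_u,m_v\rangle-N_\ell(u,v)|\le J/\ell . \tag{2}
$$

*Proof.* Only countably many bounded numerical sequences occur below. We pass to a subsequence along which they all converge.

**Step 1: splitting the states.** Call a good state *$k$-shallow* if $\Gamma$ is a tree, $i\notin\Gamma$, and all of $\Gamma$ is within distance $k$ of $u$. The limiting mass of these states increases with $k$. Choose $k_n\to\infty$ so slowly that the mass of the $k_n$-shallow states tends to the supremum of these limits. Then the states that are $k_n$-shallow but not $k$-shallow have limiting mass $\varepsilon_k$, where $\varepsilon_k\to0$.

Call a good state *anchored* if it is not $k_n$-shallow. Let $f$ be the projection of $z$ onto the anchored states.

Consider a generic entry with a good state, for a fixed window and large $n$. Put $\alpha^+=\beta\cup\iota\tau$. Let $\Gamma^+$ and $\Gamma_0$ be the components of $u$ in $\alpha^+$ and in $\beta\cup\iota\tau_1$. By (i) and (ii), both $\Gamma$ and $\Gamma^+$ arise from $\Gamma_0$ by attaching pendant trees. The added nodes differ from $i$ and lie within distance $2L+1$ of $u$.

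Call an output *detached* if neither $i$ nor any pair of $\beta$ meets $\iota\tau$. The preceding description gives three facts.

- **(a)** The output determines whether the state is anchored. Indeed, $\Gamma$ and $\Gamma^+$ agree on containing $i$, on having a cycle, and on having depth greater than $k_n$.
- **(b)** If the state is anchored, the output is not detached. Otherwise $\Gamma^+=\iota\tau$, and the state would be $k_n$-shallow.
- **(c)** If the state is $k$-shallow and $\operatorname{depth}(a)+k<L$, the output is detached. In this case $\tau_1$ lies in the interior, which $\beta$ avoids, and $i\notin\Gamma$.

**Step 2: rays.** Give all node pairs independent uniform weights. For any state, let $M$ be the minimum spanning tree of $\Gamma$. Define the *anchor* of the state by the first applicable rule:

1. if $i\in\Gamma$, take $i$;
2. if $\Gamma$ has a cycle, take the smallest node that lies on a cycle;
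3. take the center of the tree $\Gamma$, choosing the smaller one if there are two.

Follow $M$ from $u$ to the anchor $c^*$, recording each visited node $c$ as $(c,0)$. Then continue with $(c^*,1),(c^*,2),\dots$. Let $\xi(u,\alpha,i)$ be $\ell^{-1/2}$ times the indicator of the first $\ell$ points of this ray. We regard $\xi$ as a unit vector, averaging inner products over the weights.

For a generic entry with an anchored state, and any node $b$ of $\tau$, we claim that

$$
\xi(u,\alpha,i)=\xi(u,\alpha^+,i), \tag{3}
$$

$$
\langle\xi(\iota a,\alpha^+,i),\xi(\iota b,\alpha^+,i)\rangle\ge1-\operatorname{dist}(a,b)/\ell-o(1). \tag{4}
$$

Under rules 1 and 2, pendant trees change neither the anchor nor the path to it, so (3) holds.

Under rule 3, compare $\Gamma_0$ with either enlargement. The two trees have a common node $x$ farthest from $u$, at distance $h>k_n$. If their diameters agree, so do their centers. Otherwise a longest path ends at an added node, so both diameters are at most $h+2L+1$. In a tree, the path from $u$ to a farthest node contains every center. Both anchors therefore lie on the path from $u$ to $x$, at distance at least $(h-2L-2)/2\ge\ell$ from $u$. This proves (3).

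For (4), a cycle of $\alpha^+$ through an edge of $\iota\tau$ is a cycle of $\Gamma$ passing within distance $2L$ of $u$. By goodness, there are $o(\log n)$ such cycles, each of length at least $c_1\log n-2L$. An edge is omitted from the minimum spanning tree only if it is heaviest on some cycle. So that tree contains $\iota\tau$ with probability $1-o(1)$. The rays from two nodes adjacent in the tree are shifts of one another, which proves (4).

Define $f^\sharp$ by tensoring each Fourier coefficient of $f$ with $\xi$. Let $f^c$ be its component on the ray points $(c,\cdot)$. Then $\|f^\sharp\|=\|f\|$. By Lemma 3 and (3),

$$
R_af^\sharp=\xi(\iota a,\alpha^+,i)\otimes R_af+o(1) \tag{5}
$$

in norm, where the tensor product is taken separately at each output.

**Step 3: limiting kernels.** By (a) and Lemma 3, $R_af$ and $R_a(z-f)$ are asymptotically orthogonal. Hence

$$
\|R_af\|^2+\|R_a(z-f)\|^2\to1 . \tag{6}
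$$

In particular, $R_af$ and $R_af^\sharp$ have limiting norm at most one.

Take $a=o$, and average (6) over a finite list of radius-$L$ windows of total probability at least $1-\delta$. Since $\|f\|^2+\|z-f\|^2=1$, nodes whose ball is outside the list contribute at most $\delta+o(1)$ to $\|f\|^2$. By (5), the same holds for $f^\sharp$.

Now consider the limiting means of

$$
\langle z_u,z_v\rangle,\qquad\langle f_u,f_v\rangle,\qquad\langle f^c_u,f^c_v\rangle,
$$

conditional on a window with $u,v,c$ at given interior positions. They are bounded by one. They obey the tower property as the window grows, because the previous paragraph rules out loss of mass to atypical balls. By martingale convergence, they are the conditional expectations of functions $\bar X(u,v)$, $N(u,v)$ and $Y_c(u,v)$ on $T$.

These functions do not depend on the root. Moving the root leaves sums over tuples in $G$ unchanged, and it leaves the corresponding expectations on $T$ unchanged by mass transport.

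Each $Y_c$ is positive semidefinite, as a limit of averages of Gram matrices. So is

$$
N_\ell(u,v)=\sum_{c:\ u,v\in B_\ell(c)}Y_c(u,v).
$$

If $\operatorname{depth}(a)+\ell<L$, the first $\ell$ ray points in (5) lie over $\iota B_\ell(a)$, because $\beta$ avoids the interior. Thus (4), (5) and Cauchy–Schwarz, followed by $L\to\infty$, give

$$
|N_\ell(u,v)-N(u,v)|\le\operatorname{dist}(u,v)/\ell . \tag{7}
$$

In particular, the diagonal of $N_\ell$ is at most one, so $N_\ell$ is bounded by one.

**Step 4: the node function.** For a window $\tau$ and an interior node $a$, let

$$
\bar z(\tau,a)=\frac{\sum_\iota\mathbf 1_{E_\iota}\,z_{\iota a}}{\mathbb E\sum_\iota\mathbf 1_{E_\iota}}\in L^2(G;\mathbb R^n).
$$

The limiting inner products of these vectors are those of vectors $m(\tau,a)$ in the unit ball of a Hilbert space. By local convergence, $m(B_L(o),o)$ is a martingale in $L$. Its limit defines $m_o$. The weight of $z_u$ in $\bar z(\tau,a)$ is determined by $B_{2L}(u)$, so mass transport gives

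$$
m(\tau,a)=\mathbb E[m_a\mid B_L(o)=\tau].
$$

Write $Z_a(\iota)=(R_az)(\iota)$, and let $\iota'$ be an independent placement of $\tau$. Pairs of overlapping placements are negligible. For disjoint placements, conditioning on $E_\iota\cap E_{\iota'}$ amounts to overwriting both windows. Overwriting $\iota'$ changes the field $z$ by $o(1)$, by (1). Since $R_a$ is bounded, it also changes $Z_a(\iota)$ by $o(1)$ in mean square. The same holds with the placements exchanged. Therefore

$$
\langle m(\tau,a),m(\tau,b)\rangle=\lim\mathbb E\langle Z_a(\iota),Z_b(\iota')\rangle .
$$

Let $\Pi_\iota$ project onto the Fourier coordinates $(\beta,i)$ that avoid $\iota\tau$. These projections commute. Up to $o(1)$, the vector $Z_a(\iota)$ has degree at most $D$, and $\iota'$ meets a given set of $2D+1$ nodes with probability $O(D/n)$. So $\Pi_{\iota'}Z_a(\iota)=Z_a(\iota)+o(1)$ in mean square, and likewise with the placements exchanged.

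Equivariance under the permutation that swaps two disjoint placements gives

$$
\Pi_\iota\Pi_{\iota'}Z_b(\iota')=\Pi_\iota\Pi_{\iota'}Z_b(\iota).
$$

Combining these facts,

$$
\langle m(\tau,a),m(\tau,b)\rangle=\lim\mathbb E\langle\Pi_\iota Z_a(\iota),\Pi_\iota Z_b(\iota)\rangle . \tag{8}
$$

**Step 5: combining the parts.** Fix $k$ and take $L=k+2J+1$. Let $g$ be the projection of $z$ onto the states that are $k_n$-shallow but not $k$-shallow. For $b\in B_J(o)$, facts (b) and (c) and Lemma 3 give

$$
\|(1-\Pi_\iota)R_bz-R_bf\|\le\|R_bg\|+o(1).
$$

Put $r_\tau(b)=\lim\|R_bg\|$. Together with (8), this yields

$$
\big|\mathbb E[\bar X(o,b)-N(o,b)\mid\tau]-\langle m(\tau,o),m(\tau,b)\rangle\big|\le r_\tau(o)+r_\tau(b).
$$

For every $s$, counting each node of $G$ at most $s$ times gives

$$
\mathbb E\sum_{b\in B_J(o)}\mathbf 1\{|B_J(b)|\le s\}\,r_{B_L(o)}(b)^2\le s\,\varepsilon_k .
$$

The errors therefore tend to zero in probability as $k\to\infty$. Martingale convergence gives $\bar X(o,b)=\langle m_o,m_b\rangle+N(o,b)$. With (7), this proves (2).

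Finally, apply Jensen's inequality to $\mathbb E\mathcal L_G(X)$. In the first term, condition on the type of $B_L(u)$ and the position of $v$ in it. In the second, condition on the types of $B_L(u)$ and $B_L(v)$. Let $n\to\infty$ and then $L\to\infty$. Degrees are uniformly integrable, so $\liminf\mathbb E\mathcal L_G(X)\ge\Lambda(\bar X,m)$. Lemma 1 transfers this bound to $\mathrm{OPT}(G)$. ∎

The objects in Lemma 4 depend on labels that a network cannot see. We next construct suitable observations from the features.

Choose a finite partition on which $\nu_1,\dots,\nu_q$ remain linearly independent. Let $\hat y_v$ be the cell containing $y_v$, replaced with probability $1/2$ by a uniform cell. Its class distributions $\hat\nu_s$ are linearly independent and strictly positive. Give each node an independent uniform clock in $[0,1]$. Let $\mathcal O_t$ consist of the unlabeled tree, the clocks, and the values $\hat y_v$ at nodes with clock at most $t$. All the extra randomness can be read from disjoint sets of digits of $\omega_v$.

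For kernels, write $\langle H,H'\rangle_2=\mathbb E\sum_vH(o,v)H'(o,v)$, with norm $\|\cdot\|_2$.

**Lemma 5.** *Let $\tilde m_v$ be a finite-dimensional node function with $|\tilde m_v|\le1$. Suppose it depends only on the unlabeled tree and the labels in $B_r(v)$, and vanishes unless $|B_{2r+2}(v)|\le s_0$. Then for some $t$, with $\mu_v=\mathbb E[\tilde m_v\mid\mathcal O_t]$, the positive semidefinite kernel*

$$
V(u,v)=\mathbb E[\langle\tilde m_u-\mu_u,\tilde m_v-\mu_v\rangle\mid\mathcal O_t]
$$

*satisfies $\|V\|_2<\infty$.*

*Proof.* Fix a node $v$ and some observations that include the tree. Let $p_s$ be the posterior probability of $\sigma_v=s$, and let $a_s$ be the posterior mean of $\tilde m_o$ given also $\sigma_v=s$. Put

$$
\bar a=\sum_sp_sa_s,\qquad I_v=\sum_sp_s|a_s-\bar a|.
$$

If $\hat y_v$ is unobserved, revealing it increases the expected squared norm of the posterior mean by

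$$
\sum_y\frac{\big|\sum_sp_s(a_s-\bar a)\hat\nu_s(y)\big|^2}{\sum_sp_s\hat\nu_s(y)}\ge cI_v^2 .
$$

Here $c>0$ by linear independence.

Revealing $\hat y_v$ leaves each $a_s$ unchanged and multiplies each $p_s$ by a bounded factor. Since $I_v\le\sum_{s,s'}p_sp_{s'}|a_s-a_{s'}|\le2I_v$, it multiplies $I_v$ by at most a constant.

First allow observations of $\hat y$ only in a finite ball. The derivative in $t$ of the expected squared posterior mean is the sum, over nodes in that ball, of the expected gain from revealing that node. Its integral is at most one. Let the ball grow. Martingale convergence and Fatou's lemma give

$$
\int_0^1\mathbb E\sum_vI_v(\mathcal O_t)^2\,dt\le C.
$$

Choose $t$ at which the integrand is finite.

Let $v$ have depth greater than $2r+1$, and let $v'$ be its ancestor $r+1$ steps above it. Given $\mathcal O_t$ and $\sigma_{v'}$, the branching property makes $\tilde m_o$ and $\tilde m_v$ independent. Hence $|V(o,v)|\le I_{v'}$. Each $v'$ arises from at most $s_0$ nodes $v$ that satisfy the size condition. Nodes of smaller depth contribute a finite amount to $\|V\|_2^2$, which completes the proof. ∎

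Call a symmetric $\mathcal O_t$-measurable kernel *local* if it is bounded, has finite range, is determined by balls of fixed radius, and has boundedly many nonzero entries in each row. Each local kernel is an operator on $\ell^2(T)$ whose norm is bounded uniformly in $T$. Polynomials in a local kernel are local.

**Lemma 6.** *Let $H$ be an $\mathcal O_t$-measurable positive semidefinite kernel with $\|H\|_2<\infty$. For every $\delta>0$ there is a local kernel $S$ with $\|H-S^2\|_2\le3\delta$.*

*Proof.* Truncation, martingale approximation and symmetrization give a local kernel $U$ with $\|H-U\|_2\le\delta$. Write $U=U_+-U_-$ by the spectral theorem. Approximating square roots uniformly by polynomials shows that $U_+$ and $U_-$ are limits of squares of local kernels. The limits hold uniformly in operator norm, and hence in $\|\cdot\|_2$.

For local $S$, mass transport gives

$$
\langle H,S^2\rangle_2=\mathbb E\sum_{u,v}S(o,u)H(u,v)S(v,o)\ge0 .
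$$

So $\langle H,U_-\rangle_2\ge0$, and

$$
\|U_-\|_2^2=-\langle U,U_-\rangle_2\le\langle H-U,U_-\rangle_2\le\delta\|U_-\|_2 .
$$

Thus $\|H-U_+\|_2\le2\delta$. Approximating $U_+$ within $\delta$ by the square of a local kernel finishes the proof. ∎

**Lemma 7.** *Every local rule on $T$ is a limit in probability of networks.*

*Proof.* Let the rule have radius $r$. For a sufficiently fine finite partition of the feature space, the rule is close in probability to a function of the quantized ball. With probability close to one, all symbols in that ball are distinct.

Let the initial color of a node be its symbol. Let each later color be the pair consisting of its previous color and the set of previous colors of its neighbors. Each round has finitely many possible colors. On a tree ball with distinct symbols, the root's color after $r$ rounds determines the ball. To recover it, unfold the sets recursively and recognize each parent by its symbol.

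Suppose the current colors are one-hot vectors $h$. Max-pooling gives the indicator $p$ of the set of neighboring colors. The coordinate for the next color $(c,F)$ is

$$
\mathrm{ReLU}\Big(h_c+\sum_{j\in F}p_j-\sum_{j\notin F}p_j-|F|\sum_jh_j\Big).
$$

These coordinates again form a one-hot vector, so normalization has no effect. A final linear layer assigns the required unit vector to each color. With a sufficiently large fixed sample size, every needed neighbor is sampled with probability close to one. ∎

We now return to the main statement.

**Theorem 1 (restated).** *Under the assumptions of Section 3, with informative features, $\mathrm{OPT}(G)\to\mathcal L^*$ in probability. For every $\varepsilon>0$, some fixed network has loss at most $\mathrm{OPT}(G)+\varepsilon$ with probability tending to one.*

*Proof.* Take $\bar X$, $m$ and $N_\ell$ from Lemma 4. We first show that $\mathcal L^*\le\Lambda(\bar X,m)$.

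For a kernel $H$, write $\|H\|_J=\mathbb E\sum_{v\in B_J(o)}|H(o,v)|$. Fix $\delta>0$. By (2), martingale approximation and truncation, we can choose $\ell$ and a function $\tilde m$ as in Lemma 5 such that

$$
\mathbb E|m_o-\tilde m_o|\le\delta,\qquad \|\bar X-\langle\tilde m_\cdot,\tilde m_\cdot\rangle-N_\ell\|_J\le\delta .
$$

Take $t$, $\mu$ and $V$ from Lemma 5, and put

$$
X'=\mathbb E[\bar X\mid\mathcal O_t],\qquad H=V+\mathbb E[N_\ell\mid\mathcal O_t].
$$

Then $X'$ has unit diagonal, $H$ is positive semidefinite with $\|H\|_2<\infty$, and

$$
\|X'-\langle\mu_\cdot,\mu_\cdot\rangle-H\|_J\le\delta .
$$

The weights $W_T$ are $\mathcal O_t$-measurable, so Jensen's inequality gives

$$
\Lambda(X',\mu)\le\Lambda(\bar X,\tilde m)\le\Lambda(\bar X,m)+O(\delta).
$$

Approximate $\mu$ by a bounded function $\tilde\mu$ of a finite observed ball. Approximate $H$ by $S^2$ using Lemma 6. From unused digits of $\omega_c$, draw independent uniform sign vectors $g_c\in\{\pm1\}^p$. Define

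$$
h_v=\Big(\tilde\mu_v,\ \ p^{-1/2}\sum_cS(v,c)\,g_c\Big).
$$

As $p\to\infty$, inner products of the second components tend to $S^2(u,v)$ within one tree, and to zero between independent trees. We can therefore arrange that

$$
\|\langle h_\cdot,h_\cdot\rangle-X'\|_J\le2\delta,\qquad \mathbb E\big|\langle h_o,h_{o'}\rangle-\langle\mu_o,\mu_{o'}\rangle\big|\le\delta .
$$

The diagonal term gives $\mathbb E\big||h_o|^2-1\big|\le2\delta$. So, as $\delta\to0$, normalizing $h$ changes the relevant inner products by amounts that tend to zero in probability. The normalized inner products are bounded, and $\mathbb E|B_J(o)|<\infty$. The normalized local rules therefore have limiting loss at most $\Lambda(\bar X,m)+o(1)$ as $\delta\to0$. Lemma 7 now gives $\mathcal L^*\le\Lambda(\bar X,m)$.

Lemma 4 applies to every subsequence. Hence $\liminf\mathbb E\,\mathrm{OPT}(G)\ge\mathcal L^*$ for every label sequence whose proportions tend to $\pi$. The conditional expectations are uniformly bounded, so Fatou's lemma extends this to random labels.

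On the other hand, every network gives a feasible embedding. Thus, for every $\delta>0$, we have $\mathrm{OPT}(G)\le\mathcal L^*+\delta$ with probability tending to one. The variables $\mathrm{OPT}(G)$ are uniformly integrable, since they are bounded in absolute value by $C(1+|E(G)|/n)$. The two bounds imply $\mathrm{OPT}(G)\to\mathcal L^*$ in probability. A network with limiting loss below $\mathcal L^*+\varepsilon/2$ completes the proof. ∎

## C Proofs of the remaining statements

*Proof of Corollary 2.* On $[-1,1]$ we have $\psi''\ge Qe/(1+e)^2\ge Q/6$. The loss is therefore strongly convex, its minimizer is unique, and

$$
\mathcal L_G(X)-\mathrm{OPT}(G)\ge\frac{Q}{12n^2}\|X-X^*\|_F^2 .
$$

By Theorem 1, the left side is at most $\varepsilon+o_P(1)$. ∎

*Proof of Corollary 3.* Under the stated conditions, Mossel, Neeman and Sly [19] prove that $\Pr[\sigma_u=\sigma_v\mid G]\to1/2$ in probability for fixed distinct $u,v$. Since $X^*$ is a function of $G$ with bounded entries, $\mathbb E[n^{-2}\sigma^\top X^*\sigma]\to0$. This variable is nonnegative, so it tends to zero in probability. By Cauchy–Schwarz and Corollary 2,

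$$
\Big|\frac1n\sum_v\sigma_vz_v\Big|^2=\frac{\sigma^\top X\sigma}{n^2}\le\sqrt{12\varepsilon/Q}+o_P(1).
$$

Taking square roots gives the claim. ∎

*Proof of Corollary 4.* Apply Theorem 1 with $q=1$, edge weights, $\varphi(t)=-t$ and $\psi(t)=dt$. ∎

*Proof of Proposition 5.* We follow the cut-norm method of Guédon and Vershynin [20]. All estimates hold with high probability, uniformly in $X$.

Replacing $W_G$ by $A/d$ changes the loss by at most $Cn^{-1}\sum_u|\deg(u)/d-1|=O(d^{-1/2})$. Bernstein's inequality and a union bound over sign vectors give

$$
\|A-\mathbb E[A\mid\sigma]\|_{\infty\to1}\le Cn\sqrt d .
$$

The Taylor series of $\varphi$ converges absolutely on $[-1,1]$, and each entrywise power of $X$ is a Gram matrix of unit vectors. Applying Grothendieck's inequality to each power gives

$$
\mathcal L_G(X)=\frac1{n^2}\sum_{u,v}\big[(1+\theta\sigma_u\sigma_v)\varphi(X_{uv})+\psi(X_{uv})\big]+O(d^{-1/2}).
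$$

Put $s=|n^{-1}\sum_vz_v|^2$ and $t=|n^{-1}\sum_v\sigma_vz_v|^2$. The averages of $X$ within and across classes are $s+t+o(1)$ and $s-t+o(1)$. By Jensen's inequality, the displayed sum is at least $F(s,t)-o(1)$, where

$$
F(s,t)=\tfrac12\sum_\pm\big[(1\pm\theta)\varphi(s\pm t)+\psi(s\pm t)\big].
$$

Since $Q\ge1$, we have $F(s,0)\ge F(0,0)$ for $s\ge0$. Also $\partial_tF(0,0)=-\theta/2<0$, and the feasible matrix $t\sigma\sigma^\top+(1-t)I$ attains $F(0,t)+o(1)$. So for large $d$, the optimum lies below $F(0,0)$ by a constant depending only on $\theta$ and $Q$. As $F$ is Lipschitz, every embedding sufficiently close to optimal has $t$ bounded away from zero.

If $\nu_+=\nu_-$, the unlabeled limiting tree and its features are independent of $\sigma_o$. Every fixed network then has $t\to0$ in probability, which proves the last claim. ∎
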